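# Learning Strategies from Branches and from Weak Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning of winning strategies for unknown closed games from membership and strategy queries. We show that a class of finite-state trees is efficiently branch learnable if and only if strategies are efficiently learnable for all closed finite-state games which yield such a tree against every finite-state opponent. The same method turns any black-box player who wins with probability at least $\delta$ against every opponent into a finite automaton which always wins. The expected time is polynomial in $1/\delta$, the counterexample length $m$, and the number of different subgames at the winning positions which the player reaches. The reduction from strategies to branches extends to every fixed $\omega$-regular condition on observable colours. Finally, we consider deadend free games with $n$ control states and real costs without negative cycles, in which final moves compare the accumulated cost with a threshold. Their strategies are learnable in expected time $n^{O(\log n/\log\log n)}\mathrm{poly}(m)$, although under cryptographic assumptions the games cannot be identified in quasi-polynomial time.

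## 1 Introduction

Kummer and Ott [12] modelled process control by closed games. They showed that, without resource bounds, learning a winning strategy is equivalent to learning an infinite branch of a tree. Ott and Stephan [16] carried the subject into query learning, in order to find large natural classes which can be learned in polynomial time. For finite-state trees they found several, among them the deadend free trees and, using randomization, the trees of measure greater than $\delta$. For two-person games they found one, the deadend free games. They also remarked that the equivalence of branches and strategies is lost under polynomial bounds.

Deadend freeness is a strong assumption, since it makes a membership query reveal whether a position can still be won. In most games a mistake shows only later, and only if the opponent knows how to exploit it. We show that the opponent nevertheless adds only a polynomial overhead to the cost of learning.

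1. For every class of closed finite-state games which is closed under fixing a finite-state opponent, efficient strategy learning is equivalent to efficient branch learning for its one-person members (Theorem 5). Every efficient branch learner for finite-state trees thus yields a two-person result.
2. A player who wins with small probability against every opponent can be boosted to a perfect finite-state strategy (Theorem 8). The player need not be finite-state, and the deadends may be arbitrary, even noncomputable. This gives a two-person version of the positive measure theorem of [16].
3. The reduction from strategies to branches holds for every fixed $\omega$-regular winning condition, provided the colours along a play can be observed (Theorem 12).

These results count different subgames. Like the modulo trees of [16], games with numerical costs can have exponentially many of them. In Section 4 we learn strategies for a class of deadend free games of this kind in quasi-polynomial time, independently of the costs. Under cryptographic assumptions, no method which identifies the game can do so.

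Earlier learners for games use more information or depend on further parameters. Neider and Topcu [14] learn winning sets from a teacher who checks them against the arena. Markgraf et al. [13] ask whether positions are winning. Bloem et al. [3] admit deadends, but use symbolic queries, and their bound depends on an additional incompatibility measure. Rosin and Belew [19] assume procedures which defeat whole sets of opponents. Case et al. [6] learn from masters in the limit, and Bork et al. [4] learn automata which represent a given strategy.

Our basic procedure uses Angluin's observation tables [1] and the counterexample analysis of Rivest and Schapire [18]. Testing the solution of a conjectured model on the real system is the idea behind black box checking [17], counterexample-guided control [10] and Sankur's synthesis method [20]. The point here is that a one-person learner or a weak player suffices to refute the opponent's side of the conjecture, and that progress can be counted on winning subgames alone. In form, Theorem 5 resembles the one-player criterion of Gimbert and Zielonka [8] for positional strategies, and Theorem 8 resembles Schapire's boosting theorem [21].

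## 2 Learning Strategies for Closed Games

Let $\Sigma=\{0,1\}$. A *round* is a word $ab\in\Sigma^2$, consisting of a move $a$ of player I and the answer $b$ of player II.

**Definition 1.** A *closed game* is a prefix-closed set $G\subseteq\Sigma^*$ with $\epsilon\in G$ such that $u0,u1\in G$ for every $u\in G$ of odd length. Player I wins an infinite play if all its prefixes are in $G$.

A *position* is a word $u\in G$ of even length, and its *subgame* is $G_u=\{v:uv\in G\}$. The position is *losing* if player II has a winning strategy in $G_u$, and *winning* otherwise. The game is *deadend free* if for each position $u$ there is a move $a$ with $ua\in G$.

A *closed finite-state game* (CFG) is a closed game with finitely many subgames in which player I has a winning strategy. Its *size* is the number of its subgames.

This size agrees with that of [16] up to a constant factor. A *finite-state tree* (FST) is a regular prefix-closed set $T\subseteq\Sigma^*$ with an infinite branch. Its size is the number of states of its minimal automaton. We identify $T$ with the game in which player I must stay on $T$ and the moves of player II are ignored. If $N$ is at least the size of $T$, pumping gives:

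- **(P1)** $uv^\omega$ is a branch of $T$ if and only if $uv^N\in T$.
- **(P2)** Every $w\in T$ with $|w|\ge N$ has a prefix $uv$, $v\neq\epsilon$, such that $uv^\omega$ is a branch of $T$.

### 2.1 The Query Model

A *strategy automaton* outputs a move of player I in each state and changes its state on the answer of player II. An *opponent automaton* reads a move of player I, outputs an answer and changes its state. We use the queries of [16].

**Definition 2.** A *membership query* asks whether a word belongs to the game or tree. A *branch query* asks whether $uv^\omega$ is a branch of the tree. A *strategy query* submits a strategy automaton. The answer is "yes" if the automaton wins every play. Otherwise it is a *counterexample*, a play of the automaton up to the move by which it leaves $G$.

A learner is *efficient* if it is deterministic and its running time is, at every moment, polynomial in the size of the target and the length $m$ of the longest counterexample received so far. In bounds on expected time, $m$ bounds the length of all counterexamples. Learners are not told the size of the target.

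### 2.2 Winning or Reaching a New Subgame

Let $S$ be a finite set of positions with $\epsilon\in S$. Call a subgame *known* if it equals $G_s$ for some $s\in S$. The learner cannot test equality of subgames. Still, it can either win, or construct an opponent against whom every surviving player must reach a subgame which is not known.

**Lemma 3.** *There is a deterministic procedure which, given $S$ and queries to an arbitrary closed game $G$, runs in time polynomial in $m$ and the total length of $S$. It computes a number $K$, at most the number of known subgames, and returns one of the following:*

1. *a winning automaton with at most $K$ states;*
2. *an opponent automaton $\tau$ with at most $K+1$ states and the following property. If $u_0=\epsilon,u_1,\dots,u_k$ are consecutive positions of a play against $\tau$ and all $G_{u_i}$ are known, then these subgames are pairwise different and $k<K$.*

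*Proof.* The procedure keeps a set $E$ of *tests*, which are sequences of rounds. Initially $E=\{\epsilon\}$. Write $u\equiv v$ if $ue\in G\Leftrightarrow ve\in G$ for all $e\in E$. Positions with equal subgames are equivalent. Hence the number $K$ of classes of $S$ is at most the number of known subgames. Repeat the following steps.

*Step 1.* Suppose that $s\equiv s'$ for some $s,s'\in S$, but a test $e$ separates $sr$ from $s'r$ for some round $r$. Add $re$ to $E$. Continue until there is no such pair.

Call a round $r$ *internal* at the class $[s]$ if $sr\equiv s'$ for some $s'\in S$. In this case $r$ *leads to* $[s']$. By Step 1, these notions do not depend on the representative $s$.

*Step 2.* Let $X_0=\emptyset$. Let $X_{j+1}$ consist of the classes at which, for every move $a$, there is an answer $b$ such that $ab$ is not internal or leads into $X_j$. These sets increase. Let $X$ be their union, and let the *rank* of a class in $X$ be the least $j$ such that it belongs to $X_j$.

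*Step 3.* Suppose that $[\epsilon]\notin X$. Every class outside $X$ has a move $a$ such that $a0$ and $a1$ are internal and lead to classes outside $X$. Choosing such moves gives a strategy automaton on these classes. Submit it, and return it if it wins.

Otherwise complete the last round of the counterexample arbitrarily, obtaining $r_1\dots r_k\notin G$. Choose representatives $s_0=\epsilon,s_1,\dots,s_k\in S$ of the classes visited by the automaton. Then $s_{i-1}r_i\equiv s_i$ for all $i$. The word $s_ir_{i+1}\dots r_k$ is outside $G$ for $i=0$ and inside $G$ for $i=k$. So for some $i$, with $e=r_{i+1}\dots r_k$,
$$s_{i-1}r_ie\notin G\quad\text{and}\quad s_ie\in G.$$
Add $e$ to $E$ and go to Step 1.

*Step 4.* Suppose that $[\epsilon]\in X$. Return the following opponent $\tau$, whose states are the classes in $X$ and a sink. It starts in $[\epsilon]$. It answers each move so that the round is not internal or leads to a class of smaller rank. In the first case it enters the sink, where it always answers $0$. In the second case it enters that class.

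Every added test increases the number of classes of $S\cup S\Sigma^2$, so fewer than $5|S|$ tests are added. A new test is a suffix of a completed counterexample or is one round longer than an old test. This proves the time bound.

It remains to check the property of $\tau$. Choose $s_i\in S$ with $G_{s_i}=G_{u_i}$. We claim that $\tau$ is in state $[s_i]$ after $u_i$. This holds for $i=0$. If $u_{i+1}=u_ir$, then
$$G_{s_ir}=G_{u_{i+1}}=G_{s_{i+1}}.$$
Thus $r$ is internal at $[s_i]$ and leads to $[s_{i+1}]$. By the choice of $\tau$, the rank decreases. So the classes $[s_0],\dots,[s_k]$ are pairwise different, and therefore so are the subgames. ∎

When the procedure is called repeatedly with growing sets $S$, we keep the tests. In a CFG of size $n$ there are at most $n+1$ classes, counting the class of words outside $G$. Hence at most $n$ strategy queries fail in all calls together.

### 2.3 From Branches to Strategies

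**Definition 4.** For a CFG $G$ and an opponent automaton $\tau$, let $G[\tau]$ be the set of all $a_1\dots a_k$ with $a_1b_1\dots a_kb_k\in G$, where the $b_i$ are the answers of $\tau$. For a class $\mathcal T$ of FST's, let
$$\mathrm{Lift}(\mathcal T)=\{G: G\text{ is a CFG and }G[\tau]\in\mathcal T\text{ for every opponent automaton }\tau\}.$$

If $G$ has size $n$, then $G[\tau]$ is an FST of size at most $n|\tau|+1$. It has an infinite branch because player I can win $G$. Since $T[\tau]=T$ for a tree $T$, we have $\mathcal T\subseteq\mathrm{Lift}(\mathcal T)$.

A branch of $G[\tau]$ beats a single opponent, whose program is known in advance. The next theorem says that this ability suffices to learn one strategy which beats all opponents.

**Theorem 5.** *Let $\mathcal T$ be a class of FST's and let $\mathcal T\subseteq\mathcal C\subseteq\mathrm{Lift}(\mathcal T)$. The following are equivalent:*

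1. *$\mathcal T$ is efficiently branch learnable from membership and branch queries.*
2. *$\mathcal C$ is efficiently strategy learnable from membership and strategy queries.*

*If they hold, a game of size $n$ in $\mathcal C$ can be learned with at most $n+1$ strategy queries, and the result has at most $n$ states.*

The theorem applies to every class $\mathcal C$ of CFG's which is closed under $G\mapsto G[\tau]$. Take for $\mathcal T$ the trees in $\mathcal C$.

*Proof.* (1)⇒(2). Let $B$ learn $\mathcal T$ within an increasing polynomial time bound $p$. Start with $S=\{\epsilon\}$ and call Lemma 3. If it returns a winning automaton, stop.

Otherwise it returns $\tau$ and $K\le n$. For $N=1,2,\dots$, simulate $p(N)$ steps of $B$ on $G[\tau]$. A membership query of $B$ translates into one for $G$. Answer a branch query $uv^\omega$ by testing whether $uv^N\in G[\tau]$. Stop as soon as a simulation outputs an infinite word whose first $K$ moves lie on $G[\tau]$.

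By (P1), all answers are correct once $N\ge n(n+1)+1$, so this search takes polynomial time. It yields consecutive positions $u_0,\dots,u_K$ of a play against $\tau$. By Lemma 3, one of their subgames is not known. Add these positions to $S$ and call the lemma again.

Each repetition makes a further subgame known. So there are at most $n$ calls, and $S$ contains at most $n^2$ positions of at most $n$ rounds. The stated bounds follow.

(2)⇒(1). Given $T\in\mathcal T$, simulate the strategy learner on the game $T$. Treat its final output as one more strategy query. The moves of a submitted automaton $A$ against $0^\omega$ form a word $uv^\omega$ with $|uv|\le|A|$. If this is a branch, output it.

Otherwise find its longest prefix $w\in T$, which has polynomial length by (P1). Ask the branch query $xy^\omega$ for each factorization $xy$ of a prefix of $w$ with $y\ne\epsilon$. If one succeeds, output it. If none does, then $|w|$ is smaller than the size of $T$ by (P2), and we return the play of $A$ against $0^{|w|}$ as a counterexample.

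The simulated learner receives only counterexamples of length linear in the size of $T$. Hence the simulation ends with a branch in polynomial time. ∎

Applied to deadend free trees, Theorem 5 recovers the positive two-person result of [16]. It also admits deadends of unbounded depth. Say that the deadends of $G$ have *width* at most $k$ if, from any losing position and against any fixed strategy of player II, at most $k$ positions can be reached in any given number of rounds. The choices of player II are unrestricted, so a deadend may contain exponentially many plays, of which only one ends in a loss.

**Corollary 6.** *CFG's of size $n$ with deadends of width at most $k$ are strategy learnable in time polynomial in $n$, $m$ and $k$.*

*Proof.* A node of $G[\tau]$ with a finite subtree corresponds to a losing position. Its subtree has at most $k$ nodes on each level, and its depth is less than the size $N$ of $G[\tau]$. So depth-first search reaches depth $N$ after $O(kN^2)$ nodes. Asking the branch queries suggested by (P2) at every visited node gives a branch in time polynomial in $N$ and $k$. Use this learner in the proof of Theorem 5, where the simulation parameter now has to exceed $k$ as well. ∎

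### 2.4 Weak Players

**Definition 7.** A *$\delta$-weak player* for a closed game $G$, where $\delta>0$, is a randomized strategy of player I which wins with probability at least $\delta$ against every strategy of player II. A learner uses it as a black box: it starts independent plays, supplies the moves of player II, and receives each move of player I at unit cost.

Such a player may lose almost all its plays. The learner cannot even tell which of the surviving plays were good, since the opponent may have failed to exploit a mistake.

**Theorem 8.** *Let $G$ be any closed game and $\pi$ a $\delta$-weak player for $G$. Suppose that at most $n$ different subgames occur at the winning positions which $\pi$ reaches with positive probability against some opponent. Then a winning automaton can be learned from membership queries, strategy queries and plays with $\pi$ in expected time polynomial in $n$, $m$ and $1/\delta$. The learner need not know $n$ or $\delta$.*

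*Proof.* Start with $S=\{\epsilon\}$. In stage $t=1,2,\dots$, call Lemma 3 and stop if it returns a winning automaton. If it returns $\tau$, let $\pi$ play against $\tau$ for $t$ rounds or until it loses. Add all positions of this play to $S$.

With probability at least $\delta$, the play survives all $t$ rounds and visits only winning positions. To see this, let $\tau'$ follow $\tau$ until a losing position occurs, and then follow a winning strategy of player II. Up to that moment the plays against $\tau$ and $\tau'$ have the same distribution. Moreover, $\pi$ beats $\tau'$ with probability at least $\delta$, and can do so only by remaining in winning positions.

Call the at most $n$ subgames in the hypothesis *relevant*. If $t\ge n$ and the event above occurs, the play has at least $n+1$ positions, all with relevant subgames. Two of these subgames coincide. By Lemma 3, they are not all known. Thus, whatever happened before, a stage $t\ge n$ which does not stop makes a further relevant subgame known with probability at least $\delta$.

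This can happen fewer than $n$ times. The number of stages is therefore stochastically dominated by $n$ plus a sum of $n$ independent geometric variables with parameter $\delta$. Every fixed moment of this sum is polynomial in $n/\delta$. After $t$ stages, $S$ has at most $1+t^2$ positions of at most $t$ rounds, so the time used is polynomial in $t$ and $m$. ∎

For $\delta=1$, only winning positions enter $S$. Thus any winning strategy, given as a black box, can be replaced in polynomial time by a winning automaton with at most $n$ states. This automaton need not imitate the given strategy.

One player is always available, namely the one who tosses a fair coin for each move. Let $\mathcal R_\delta$ be the class of CFG's for which this player is $\delta$-weak. Its trees form the class $\mathcal T_\delta$ of FST's whose infinite branches have measure at least $\delta$.

**Corollary 9.** *Games of size $n$ in $\mathcal R_\delta$ are strategy learnable from membership and strategy queries in expected time polynomial in $n$, $m$ and $1/\delta$. The result has at most $n$ states.*

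The dependence on $\delta$ is necessary, and so is the requirement that the player cope with opponents who react to its moves.

**Proposition 10.** *Each of the following classes contains games of size $O(k)$ on which every learner needs $\Omega(2^k)$ expected queries in the worst case:*

1. *$\mathcal R_\delta$ with $\delta=2^{-k}$;*
2. *the CFG's in which coin tossing wins with probability at least $1/2$ against every fixed sequence of moves of player II.*

*Proof.* Player I first spells a word of length $k$, and wins if it equals a secret word. In case 1 he loses otherwise. In case 2 he otherwise makes one more move, and then loses exactly if player II copies it.

A membership query tests at most one candidate for the secret. For a strategy query, consider the word spelled against $0^k$. Unless it is the secret, the teacher returns a counterexample beginning with that play. So each query tests one candidate, and a uniformly chosen secret gives the bound. ∎

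For trees of positive measure, the deterministic learner of [16] is only shown to run in polynomial space. The next theorem identifies the obstacle and shows that a second player adds nothing to it.

**Theorem 11.** *For each fixed $\delta$ with $0<\delta<1$, the following are equivalent:*

1. *$\mathcal T_\delta$ is efficiently branch learnable.*
2. *$\mathcal R_\delta$ is efficiently strategy learnable.*
3. *Given $\ell$, one can list words of length $\ell$ in deterministic time $\mathrm{poly}(\ell)$ with the following property. Every branching program of width $\ell$ which reads $\ell$ bits once from left to right, and accepts at least a fraction $\delta$ of its inputs, accepts a listed word.*

*Proof.* Since $\mathcal T_\delta\subseteq\mathcal R_\delta\subseteq\mathrm{Lift}(\mathcal T_\delta)$, Theorem 5 gives (1)⇔(2).

Assume (3). For $\ell=1,2,\dots$, ask the branch queries suggested by (P2) for all listed words. Once $\ell$ reaches the size of $T$, the set $T\cap\Sigma^\ell$ is accepted by a program as in (3). So some query succeeds.

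Assume (1), with increasing time bound $p$. Run the learner for $p(\ell^2+2)$ steps. Answer "yes" to membership queries shorter than $\ell$, and "no" to all other queries. List the prefixes of length $\ell$ of its queries and of its output, if any.

For a program as in (3), consider the tree of all words which are shorter than $\ell$ or begin with an accepted word. It belongs to $\mathcal T_\delta$ and has size at most $\ell^2+2$. If no listed word were accepted, all answers would be correct for this tree and the learner would have failed on it. ∎

We do not settle (3). Nisan's generator [15] gives such lists in time $\ell^{O(\log\ell)}$, and hence a deterministic quasi-polynomial learner for $\mathcal R_\delta$.

## 3 Games with Regular Winning Conditions

We now allow liveness requirements. Fix a finite set $\Gamma$ of colours and an $\omega$-regular set $W\subseteq\Gamma^\omega$, both known to the learner. A *coloured game* is a Mealy machine which reads rounds and outputs a colour for each. Its size is the number of states of the minimal such machine. Player I wins a play if its colour sequence is in $W$. We assume that he can win the target game.

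A membership query now returns the colours along a finite play. A counterexample to a strategy is a lost play of the form $xy^\omega$. In a one-person game the machine reads only the moves of player I, and a *branch* is a won play. Branch queries, $G[\tau]$ and $\mathrm{Lift}$ are defined as before.

We use two known results.

- An $n$-state Mealy machine can be identified from output queries and at most $n$ equivalence queries. The time is polynomial in $n$ and the counterexample length, and all conjectures have at most $n$ states [1, 22].
- For fixed $W$, the winner of a given coloured game and a winning automaton for that player can be computed in polynomial time. One takes the product with a deterministic parity automaton for $W$ and solves a parity game with a fixed number of priorities [5, 23].

**Theorem 12.** *Let $W$ be a fixed $\omega$-regular condition. If a class $\mathcal T$ of one-person coloured games is efficiently branch learnable, then $\mathrm{Lift}(\mathcal T)$ is efficiently strategy learnable.*

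*Proof.* Run the identification algorithm on the target $G$ of size $n$. For each conjecture $H$ we find, in polynomial time, either a winning automaton for $G$ or a finite play which $G$ and $H$ colour differently.

Suppose that player I wins $H$. Submit his winning automaton. A counterexample $xy^\omega$ is won in $H$ and lost in $G$. The two colour sequences therefore differ, and by pumping in the product machine they differ within $xy^{n^2}$. Membership queries of increasing length find the difference.

Suppose that player II wins $H$ with an automaton $\tau$. As in Theorem 5, simulate the branch learner on $G[\tau]$ with parameters $N=1,2,\dots$.

To answer a branch query $uv^\omega$, read the colours along $uv^{2N}$. If $N$ bounds the size of $G[\tau]$, the colour blocks of successive copies of $v$ are the outputs of a one-letter machine with at most $N$ states. Two such machines which agree on $2N$ outputs agree forever. So we find a consistent machine by trying all preperiods and periods of total length at most $N$, and test the resulting colour sequence for membership in $W$. If there is no consistent machine, we increase $N$.

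When a simulation outputs $uv^\omega$, compare the colours of $G$ and $H$ on the play of $uv^N$ against $\tau$. If they agree, increase $N$. Once $N\ge n^2|\tau|$, the simulation is correct. The infinite play is then won in $G$ and lost in $H$. The product of $G$, $H$ and $\tau$ has at most $N$ states, so the comparison finds a difference.

Pass the difference to the identification algorithm. After at most $n$ conjectures we have a winning automaton. ∎

## 4 Budget Games

We return to closed games and let the rounds have hidden costs. One may think of an environment which pays for its disturbances, and which can exploit a mistake only if it has not spent too much.

**Definition 13.** A *budget game* has a set $Q$ of $n$ control states and an initial state. Some pairs $(q,a)\in Q\times\Sigma$ are *final* and have a real threshold $B(q,a)$. For every other pair and every answer $b$, the round $ab$ leads from $q$ to a control state and has a real cost. No cycle has negative total cost.

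A final move decides the play. Player I loses if the cost accumulated so far is at most its threshold. Otherwise he wins, and all continuations belong to the game. He also wins every play without a final move.

The learner sees neither control states nor costs. It has only the queries of Definition 2. A deadend free budget game may have $2^{\Omega(n)}$ subgames, for example when player II spells two binary numbers whose sum is compared with a threshold.

**Theorem 14.** *Deadend free budget games with $n$ control states are strategy learnable from membership and strategy queries in expected time $n^{O(\log n/\log\log n)}\cdot\mathrm{poly}(m)$. The bound is independent of the costs and thresholds.*

It would suffice to know a cheapest path to each control state. But the learner cannot compare costs directly, and counterexamples may reveal only tiny improvements. We therefore maintain short lists of path segments and assemble long segments from shorter ones. The lists are selected by Clarkson's reweighting method [7].

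Let $M$ be the set of minimal words outside $G$. These are the plays which end with a losing final move. Membership in $M$ is decided by two queries.

A *segment* is a sequence of rounds. A *demand* is a pair $(p,F)$, where $p$ is a segment and $F$ is a nonempty finite set of words of odd length. A segment $x$ *serves* the demand if $pxF\subseteq M$.

**Lemma 15.** *Let $D$ be a finite list of segments, and consider the nonempty sublists consisting of all entries which serve some fixed demand. There are at most $n(|D|+1)^n$ such sublists, and some set of at most $n^2$ entries meets all of them.*

*Proof.* If $(p,F)$ is served, then $p$ leads to a control state $q$. Suppose that $x$ serves it and leads from $q$ to $q'$. Any segment from $q$ to $q'$ of no greater cost also serves it. Indeed, each $e\in F$ then ends with the same final move, and the accumulated cost is no greater.

So the sublist is determined by $q$ and one cost threshold for each $q'$. This gives the first bound. For the second, choose for each pair $(q,q')$ a cheapest entry leading from $q$ to $q'$, if there is one. ∎

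*Proof of Theorem 14.* Assume first that we know a sufficiently large $N\ge n$. Put
$$d=\lceil\log N/\log\log N\rceil,\qquad J=\lceil\log_d N\rceil,\qquad R=N^5.$$

*The lists.* Let $C_0$ consist of $\epsilon$ and the four rounds. For $1\le j\le J$, let $D_j$ list the concatenations of all $d$-tuples from $C_{j-1}$. Each entry of $D_j$ has a weight, initially $1$. The list $C_j$ consists of $\epsilon$ and $R$ independent samples from $D_j$, drawn in proportion to the weights. Thus $|D_j|\le(R+1)^d$, and the segments in $C_j$ have at most $d^j$ rounds.

A *violation at level $j$* is a demand served by an entry of $D_j$ but by none of $C_j$. On finding one we make an *update*. We double the weights of all entries of $D_j$ which serve it, and sample $C_j$ again. We then rebuild all higher levels with weights $1$.

*Finding violations.* Suppose that a segment $z$ of at most $d^j$ rounds serves $(p,F)$. The following recursion finds either an entry of $C_j$ serving $(p,F)$ or a violation at some level up to $j$.

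For $j=0$, return $z$. Otherwise write $z=z_1\dots z_d$ with pieces of at most $d^{j-1}$ rounds, possibly empty. For $i=1,\dots,d$, apply the recursion at level $j-1$ to $z_i$ and the demand
$$(pc_1\dots c_{i-1},\ z_{i+1}\dots z_dF),$$
and call the result $c_i$. The segment $z_i$ serves this demand, by assumption if $i=1$ and by the choice of $c_{i-1}$ otherwise. If no violation has occurred, then $c_1\dots c_d\in D_j$ serves $(p,F)$. Return an entry of $C_j$ which serves $(p,F)$, or report a violation if there is none.

*The learner.* Between two updates, let $S$ be the set of entries of $C_J$ which belong to $G$. For each $s\in S$, fix a move $a_s$ with $sa_s\in G$. It exists because $G$ is deadend free. Keep a set $E$ of tests, initially empty. For $s\in S$ and $b\in\Sigma$, put
$$F_{s,b}=\{e\in E:sa_sbe\in M\}.$$
Call $s'\in S$ *eligible* for $(s,b)$ if $s'F_{s,b}\subseteq M$.

Suppose that every pair has an eligible element. Submit the automaton on $S$ which starts in $\epsilon$, plays $a_s$ in state $s$, and moves on $b$ to an eligible element. A counterexample has the form $r_1\dots r_ka\in M$. Let $s_0=\epsilon,\dots,s_k$ be the states visited, so that $a=a_{s_k}$. Since $s_ka\notin M$, there is an $i$ such that $e=r_{i+1}\dots r_ka$ satisfies
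$$s_{i-1}r_ie\in M\quad\text{and}\quad s_ie\notin M.$$
Add $e$ to $E$. Then $s_i$ ceases to be eligible for the pair used in round $i$. So at most $2|S|^2$ strategy queries fail between two updates.

Suppose instead that some $(s,b)$ has no eligible element. Then $F=F_{s,b}$ is nonempty, and $z=sa_sb$ serves $(\epsilon,F)$. Delete blocks of consecutive rounds from $z$ as long as the result still serves this demand. In the end $z$ has fewer than $n$ rounds, since deleting a cycle does not increase the cost.

Apply the recursion to $z$ at level $J$. An entry of $C_J$ serving $(\epsilon,F)$ would be a proper prefix of a word in $M$. It would therefore lie in $S$ and be eligible. Hence the recursion finds a violation, and we make an update.

*The number of updates.* Call a sample $C_j$ *good* if it meets every sublist from Lemma 15 which carries at least a fraction $1/(2N^2)$ of the weight of $D_j$. Conditioned on the past, a sample fails to be good with probability at most
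$$N\bigl((R+1)^d+1\bigr)^N\exp\bigl(-R/(2N^2)\bigr)\le\exp(-N^2).$$
This bound covers all demands simultaneously, so the teacher may choose counterexamples adaptively.

Suppose that all samples are good, and consider $t$ updates at level $j$ during which $D_j$ is not rebuilt. Each multiplies the total weight by at most $1+1/(2N^2)$. Each also doubles the weight of one of the at most $N^2$ entries given by Lemma 15. Therefore
$$2^{t/N^2}\le|D_j|\exp\bigl(t/(2N^2)\bigr),$$
which gives $t\le U:=\lceil6N^2d\ln(R+1)\rceil$.

Level $j$ is rebuilt only after an update at a lower level. If $A_j$ counts all updates at levels up to $j$, then $A_0=0$ and $A_j+1\le(U+1)(A_{j-1}+1)$. So the learner finds a winning automaton after fewer than $(U+1)^J$ updates.

Abort the run if it reaches this number of updates. It then draws at most $J(U+1)^J$ lists, and all of them are good with probability at least $1/2$. The work for one update, including the preceding queries, is $(R+1)^d\,\mathrm{poly}(N,m)$. Both $d$ and $J$ are $O(\log N/\log\log N)$, so the run takes time $N^{O(\log N/\log\log N)}\mathrm{poly}(m)$.

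If $n$ is unknown, try successive values of $N$, starting from a sufficiently large constant. Also abort a run if a shortened segment $z$ has $N$ or more rounds. Every run obeys its time bound, and every run with $N\ge n$ succeeds with probability at least $1/2$. Summing over $N$ gives the stated expectation. ∎

For deadend free CFG's, strategy learning is equivalent to the identification of finite automata [16]. For budget games, identification is harder under the following two assumptions.

- Some signature scheme is existentially unforgeable under chosen-message attacks by circuits of quasi-polynomial size.
- Deterministic automata on words of a given length cannot be predicted from random examples, under arbitrary distributions, in quasi-polynomial time.

By the reductions of [9, 11], both hold if factoring Blum integers is hard on average for circuits of quasi-polynomial size. The proof uses the signature method of Angluin and Kharitonov [2].

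**Theorem 16.** *Under these assumptions, deadend free budget games with integer costs cannot be identified from membership and equivalence queries in time quasi-polynomial in their bit size and $m$. This holds for every kind of hypothesis which can be evaluated in polynomial time.*

*Proof.* We turn an identification algorithm into a predictor for an unknown automaton $g:\Sigma^\ell\to\{0,1\}$. Choose signature keys, with security parameter $\ell$ plus the size bound for $g$. Take a NAND circuit which verifies a signature $\sigma$ of a message $x$.

A gate with inputs $u,v$ has output $w$ exactly if $u+v+2w-s-2=0$ for some bit $s$. Let $y$ consist of $x$, $\sigma$, the gate values and these extra bits. Add the equation saying that the output is $1$. Multiply the $i$-th equation by $4^i$ and sum the left sides. Each left side has absolute value at most $3$, so the resulting affine integer function $h(y)$ vanishes exactly when all equations hold.

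In the game, player II spells $y$ while the moves of player I are ignored. The control states count the rounds and compute $g(x)$. The costs add up to $2h(y)+g(x)$, apart from a constant which we absorb in the thresholds. Player I then makes a final move. Move $0$ always wins, and move $1$ loses exactly if $2h(y)+g(x)\le0$.

This is an acyclic, deadend free budget game of polynomial bit size. If $h(y)\ne0$, the outcome does not depend on $g$. If $h(y)=0$, move $1$ wins exactly when $g(x)=1$.

Simulate the identification algorithm on this game. For an equivalence query, draw labelled examples $(x,g(x))$, sign them, and test the hypothesis on the corresponding plays. Return a misclassified play if there is one. Otherwise, by the usual sampling bound [1], the hypothesis together with the signing key predicts $g$ accurately with high probability.

A membership query can be answered without further knowledge of $g$ unless it contains a valid signature of a message which has not been drawn. Such a query is a forgery and occurs with negligible probability. The simulation is thus a quasi-polynomial predictor, contrary to the second assumption. ∎

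We do not know whether the bound of Theorem 14 can be made polynomial. Its proof also uses deadend freeness, and it remains open whether a weak player can replace this assumption, as it does in Theorem 8.
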